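# Temporal-Difference Recalibration of Black-Box Simulators: Sharp Discount Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator calibrated by temporal-difference (TD) learning can be improved by a second-stage value correction, but the correction disturbs the equation that defined the calibration. We study what happens when the stages are repeated, and more generally when $K$ modules of a value model are refitted one at a time. For $L_2$ calibration of an affine family, this always converges. For TD calibration we determine exact thresholds in the discount factor $\gamma$. Cyclic recalibration is stable on every instance below $\sin\{\pi/(2K)\}$ and can diverge above it, and we compute its worst growth factor. Random order raises the threshold to $1/\sqrt2$ for every $K$, and for general modules no damping raises it further. Freezing the continuation value within each stage leaves the cyclic threshold unchanged. Freezing combined with random order, however, is stable for every $\gamma<1$, with a sharp mean-square rate, and it attains the parametric rate from noisy value queries. The proofs also give sharp extensions of the Ostrowski–Reich and Leventhal–Lewis convergence theorems to nonsymmetric matrices.

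## 1 Introduction

Simulators are often calibrated in pieces. One group of physical parameters is fitted while the others are held fixed, and a statistical correction absorbs what the simulator cannot represent (Kennedy and O'Hagan, 2001). Zeng et al. (2026) develop such a procedure for policy evaluation. They choose the simulator parameter so that the Bellman discrepancy is orthogonal to the value gradient, and then fit an additive correction by a second TD recursion. Information flows only from the first stage to the second, so the joint Jacobian is triangular and the correction creates no new stability problem.

Once the correction is added, however, the Bellman discrepancy is generally no longer orthogonal to the simulator's gradient. The corrected value can therefore miss the policy value even when the simulator and the correction together represent it exactly. The obvious response is to recalibrate the simulator, correct again, and continue. Under an $L_2$ criterion (Tuo and Wu, 2015), this is backfitting, and every stage decreases a common loss. TD stages have no common loss. Does recalibration converge? How does the answer depend on the number of modules and their order? Is there a version that is always safe?

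We answer these questions for affine families, and locally for smooth ones. Our contributions are as follows.

- First, cyclic recalibration of $K$ modules has the sharp threshold $\gamma=\sin\{\pi/(2K)\}$. We also find the threshold at every level of damping, and the exact worst growth factor without damping. At $\gamma=0.99$, one round of calibration and correction can multiply the error by 49.

- Second, drawing the module at random raises the threshold to $1/\sqrt2$, whatever the number of modules and the sampling probabilities. Above it, a single instance defeats all levels of damping.

- Third, random order is stable for every $\gamma<1$ if each stage holds its continuation value fixed. Neither modification suffices alone.

- Finally, the stable random schemes attain mean-square error $O(1/T)$ from $T$ transitions and $4T$ noisy queries. Their exact versions converge locally for nonlinear families that contain the policy value.

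Three lines of work are closest to ours. In reinforcement learning, linear on-policy TD is stable when all coefficients are updated together (Tsitsiklis and Van Roy, 1997). Freezing the continuation value is the device of fitted value iteration (Gordon, 1995). Our concern is the composition of separate fits, each of which is stable on its own.

The second line concerns Gauss–Seidel iteration, of which cyclic recalibration is a block form. The Ostrowski–Reich theorem gives convergence for symmetric positive definite matrices. Nonsymmetric extensions impose conditions on the particular splitting (Ortega and Plemmons, 1979; Zhang and Benzi, 2009) or treat the nonsymmetric part as a perturbation (Cai and Widlund, 1993). We are not aware of an earlier sharp condition in terms of the numerical range and the number of blocks. Our Fourier argument is related to the characterization of cyclically monotone matrices by Asplund (1970).

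The third line concerns randomized relaxation. Leventhal and Lewis (2010) and Griebel and Oswald (2012) treat symmetric positive definite problems, and Frommer and Szyld (2023) also treat generalized diagonally dominant ones. Combettes and Pesquet (2019) treat contractions on product spaces, which covers our frozen stages when the modules are mutually orthogonal. We need none of symmetry, diagonal dominance or orthogonality. For a different algorithm, Sun, Luo and Ye (2020) show that randomization restores convergence of the expected iterate of multi-block ADMM on linear systems.

Section 2 defines the target and Section 3 the algorithms. Section 4 gives the thresholds, Section 5 treats noisy queries and nonlinear simulators, and Section 6 concludes. All proofs are in the Appendix.

## 2 Temporal-Difference Recalibration

A fixed policy induces a transition kernel $P^\pi$ with stationary law $\mu$, bounded rewards with mean $r^\pi$, and value $V^\pi$ at discount factor $\gamma\in(0,1)$. Norms and orthogonality of functions refer to $L_2(\mu)$. The Bellman discrepancy of $V$ is $\varepsilon_{\rm B}(V)=r^\pi+\gamma P^\pi V-V$.

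We consider the family $V_0+\mathcal U$, where $\mathcal U=\mathcal U_1+\dots+\mathcal U_K$ and $K\ge2$. The *modules* $\mathcal U_j$ are nonzero finite-dimensional subspaces of $L_2(\mu)$, and $n=\dim\mathcal U$. For an affine simulator with a linear correction, $\mathcal U_1$ is spanned by the simulator's sensitivities and $\mathcal U_2$ by the correction features. Splitting the simulator parameter into groups gives larger $K$. An *instance* is a target system together with such a family.

Let $\Pi$ and $\Pi_j$ be the orthogonal projections onto $\mathcal U$ and $\mathcal U_j$. On $\mathcal U$ define
$$P=\Pi P^\pi,\qquad A=I-\gamma P,\qquad a(f,g)=\langle f,Ag\rangle,\qquad \phi=\arcsin\gamma .$$
Stationarity gives $\|P\|\le1$, so $A$ is invertible. For complex $f$, the number $a(f,f)$ lies within $\gamma\|f\|^2$ of $\|f\|^2$. Hence
$$a(f,f)\neq0\quad\text{and}\quad|\arg a(f,f)|\le\phi\qquad(f\ne0).\tag{1}$$

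The *joint target* $V^\circ$ is the unique member of the family with $\varepsilon_{\rm B}(V^\circ)\perp\mathcal U$. It equals $V^\pi$ whenever $V^\pi$ belongs to the family. Every member $V$ satisfies $\Pi\varepsilon_{\rm B}(V)=A(V^\circ-V)$.

## 3 Methodology

### 3.1 Stages and orders

A stage selects a module $j$, computes $d\in\mathcal U_j$, and replaces $V$ by $V+\eta d$. Here $\eta\in(0,1]$ is a damping factor. We compare two stages.

The *root stage* solves the module's TD equation $\varepsilon_{\rm B}(V+d)\perp\mathcal U_j$.

The *frozen stage* minimizes $\mathbb E\{r+\gamma V(s')-V(s)-d(s)\}^2$ over $d\in\mathcal U_j$. This is an $L_2$ calibration of the module to the one-step response $r+\gamma V(s')$.

If stage $t$ uses module $j_t$, the error $\Delta=V^\circ-V$ evolves as
$$\Delta_t=M_{j_t}\Delta_{t-1},\qquad M_j=I-\eta D_jA,\qquad D_j=\begin{cases}(\Pi_jA|_{\mathcal U_j})^{-1}\Pi_j&\text{(root)},\\ \Pi_j&\text{(frozen)}.\end{cases}\tag{2}$$
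*Cyclic order* repeats the sweep $1,\dots,K$. *Random order* draws the $j_t$ independently with probabilities $p_j>0$. The corrected value of Zeng et al. (2026) results from one undamped sweep of root stages, started with no correction.

We call a scheme *stable* on an instance if $\mathbb E\|\Delta_t\|^2\to0$ geometrically from every start. We call it *divergent* if this quantity grows geometrically from some start.

**Example.** Let $s'=s+1$ modulo 6, with reward $\sin(\pi s/3)$, simulator $\theta\cos(\pi s/3)$ and correction $\omega\sin(\pi s/3)$. The combined family contains $V^\pi$. Undamped root stages update the parameter errors by
$$\tilde\theta\leftarrow\kappa\tilde\omega,\qquad\tilde\omega\leftarrow-\kappa\tilde\theta,\qquad\kappa=\sqrt3\,\gamma/(2-\gamma).$$
One sweep from $\omega=0$ misses $V^\pi$. At $\gamma=0.9$, every further sweep more than doubles the error.

### 3.2 Derivative-free implementation

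Write $V(s;\vartheta)=V_0(s)+\varphi(s)^\top\vartheta$, where block $j$ of $\varphi$ spans $\mathcal U_j$. Let $\tilde V$ denote a fresh noisy evaluation. Each stage can be computed by the DF-Ind recursion of Zeng et al. (2026), restricted to one block. Set $\iota=1$ for root stages and $\iota=0$ for frozen stages.

**Algorithm 1 (derivative-free TD recalibration).** Fix $\vartheta_0$, a radius $\nu>0$, a gain $c>0$ and stage lengths $N_t$. For $t=1,2,\dots$:

1. Select $j_t$, and set $\vartheta=\vartheta_{t-1}$ and $x=0$.
2. For $k=1,\dots,N_t$, draw a transition $(s,r,s')$ and a vector $u$ with independent random signs on block $j_t$ and zeros elsewhere. Update
$$x\leftarrow x+\frac ck\bigl\{r+\gamma\tilde V(s';\vartheta+\iota x)-\tilde V(s;\vartheta+x)\bigr\}\frac{\tilde V(s;\vartheta+\nu u)-\tilde V(s;\vartheta-\nu u)}{2\nu}\,u .$$
3. Set $\vartheta_t=\vartheta+\eta x$.

## 4 Theoretical Analysis

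This section studies the exact recursion (2), so none of the instability found here comes from sampling.

### 4.1 Cyclic order

For $\tau\in[0,\pi]$ put $h(\tau)=\arg\{\eta\cos\tau+\mathrm i(2-\eta)\sin\tau\}$, and define
$$\gamma_K(\eta)=\sin\{h(\pi/K)/2\}.$$
Then $\gamma_K(1)=\sin\{\pi/(2K)\}$. Also $\gamma_K(\eta)\le1/\sqrt2$, with equality for $K=2$ and in the limit $\eta\downarrow0$.

**Theorem 1 (Cyclic threshold).**

(i) *If $\gamma<\gamma_K(\eta)$, cyclic recalibration with either stage is stable on every instance.*

(ii) *If $\gamma>\gamma_K(\eta)$, cyclic root stages diverge on some instance. When $\eta=1$, the same holds for frozen stages.*

(iii) *For undamped root stages and $\gamma\ge\gamma_K(1)$, the maximum over all instances of the spectral radius of $M_K\cdots M_1$ is*
$$\Bigl\{\max_{1\le m<K}\frac{\cos(\phi-m\pi/K)}{\cos\phi}\Bigr\}^K .$$

For $K=2$, the maximum in (iii) is $\gamma^2/(1-\gamma^2)$. With three modules the undamped threshold is already $1/2$.

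### 4.2 Random order

Above the cyclic threshold, there need not be any norm in which all stages are nonexpansive. The usual argument by decrease of an energy is therefore unavailable. We instead use a functional that is quadratic in the second-moment matrix of the error.

Fix an orthonormal basis of $\mathcal U$ and put $C=A^{-1}$. For real symmetric $Y\succeq0$, define the semi-inner product
$$[M,N]_Y=\operatorname{Re}\operatorname{tr}(M^*YNY),\qquad |M|_Y^2=[M,M]_Y .$$

**Lemma 1 (Stability criterion).** *Let $\rho>0$ and suppose that $\sum_jp_j|C-\eta D_j|_Y^2\le\rho|C|_Y^2$ for every $Y\succeq0$. Then, in random order,*
$$\mathbb E\|\Delta_t\|^2\le3\sqrt n\,\Bigl(\frac{1+\gamma}{1-\gamma}\Bigr)^2(t+1)\,\rho^t\,\|\Delta_0\|^2\qquad(t\ge0).\tag{3}$$

The rates below depend on the modules only through
$$\ell=\lambda_{\min}\Bigl(\sum_jp_j\Pi_j\Bigr)\in(0,1],$$
where the eigenvalue is taken on $\mathcal U$.

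**Theorem 2 (Frozen stages in random order).** *For every $\gamma<1$, every $\eta\in(0,1]$ and every instance, (3) holds with*
$$\rho=1-\ell\{1-(1-\eta+\eta\gamma)^2\}.$$
*In particular, $\rho=1-\ell(1-\gamma^2)$ without damping.*

This rate cannot be improved. If $P=I$, the modules are orthogonal and $\Delta_0$ lies in the least frequently sampled one, then $\mathbb E\|\Delta_t\|^2=\rho^t\|\Delta_0\|^2$.

**Theorem 3 (Root stages in random order).**

(i) *Suppose either that $\gamma<1/\sqrt2$, or that all modules are one-dimensional and $\eta<2(1-\gamma^2)$. Then (3) holds with*
$$\rho=1-c_\gamma\,\ell\,\frac{\eta\{2(1-\gamma^2)-\eta\}}{(1+\gamma)^2}<1,$$
*where $c_\gamma=(1-2\gamma^2)/(1-\gamma^2)$ in the first case and $c_\gamma=1$ in the second.*

(ii) *Let $\gamma>1/\sqrt2$. For every $K\ge2$ and all probabilities $p_j$, there is an instance with two-dimensional modules on which the scheme diverges for every $\eta\in(0,1]$.*

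(iii) *If $\eta\ge2(1-\gamma^2)$, then for every $K\ge2$ the scheme with uniform probabilities fails to be stable on some instance with one-dimensional modules.*

The divergent instances in Theorems 1(ii) and 3(ii) can be taken to have finitely many states, positive transition probabilities and linearly independent modules.

### 4.3 Comparison of the designs

Table 1 collects the undamped thresholds. At the discount factors common in practice, only one of the four designs is stable on every instance.

**Table 1.** Supremum of the discount factors for which undamped recalibration is stable on every instance.

| Stage | Cyclic order | Random order |
|---|---|---|
| Root | $\sin\{\pi/(2K)\}$ | $1/\sqrt2$ |
| Frozen | $\sin\{\pi/(2K)\}$ | $1$ |

The results for root stages also apply to general linear systems.

**Corollary 1 (Nonsymmetric Gauss–Seidel iteration).** *Let $B$ be a real matrix with positive definite symmetric part, and suppose $|\arg x^*Bx|\le\phi$ for all complex $x\ne0$, where $0<\phi<\pi/2$. For the system $Bx=b$:*

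- *cyclic Gauss–Seidel iteration with $K$ blocks converges if $\phi<\pi/(2K)$;*
- *randomized block Gauss–Seidel iteration converges in mean square if $\phi<\pi/4$;*
- *randomized single-coordinate relaxation with factor $\eta\in(0,1]$ converges in mean square if $\eta<2\cos^2\phi$.*

*None of the three bounds can be increased.*

## 5 Noisy Queries and Nonlinear Simulators

**Assumption 1.** Transitions are i.i.d. from the stationary one-step law. Query noises are centered, have bounded variance, and are independent of each other and of all other randomness. The functions $V_0$ and $\|\varphi\|$ have finite fourth moments, and $\Sigma=\mathbb E[\varphi\varphi^\top]\succ0$.

**Theorem 4 (Parametric rate).** *Let Assumption 1 hold, and let $\rho$ be given by Theorem 2 or Theorem 3(i). Run Algorithm 1 in random order with $c(1-\gamma)\lambda_{\min}(\Sigma)>1$ and $N_t=\lceil b^t\rceil$, where $1<b<1/\rho$. After $T=N_1+\dots+N_t$ transitions and $4T$ queries,*
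$$\mathbb E\|V(\cdot;\vartheta_t)-V^\circ\|^2=O(1/T).$$

For a nonlinear family, an exact stage replaces $\vartheta$ by $\vartheta+\eta x$, where $x$ is supported on block $j$ and solves
$$\mathbb E\bigl[\{r+\gamma V(s';\vartheta+\iota x)-V(s;\vartheta+x)\}\,\nabla_jV(s;\vartheta+x)\bigr]=0 .\tag{4}$$

**Proposition 1 (Local convergence).** *Suppose $\vartheta\mapsto V(\cdot;\vartheta)\in L_2(\mu)$ is twice continuously differentiable near $\vartheta^\circ$, with $V(\cdot;\vartheta^\circ)=V^\pi$ and linearly independent partial derivatives there. For $\vartheta$ near $\vartheta^\circ$, equation (4) has a unique small solution, which we use at each stage. Take as modules the spans of the blocks $\nabla_jV(\cdot;\vartheta^\circ)$.*

(i) *If $\gamma<\gamma_K(\eta)$, cyclic recalibration converges geometrically from every start near $\vartheta^\circ$.*

(ii) *Under the conditions of Theorem 2 or Theorem 3(i), random recalibration converges geometrically with probability at least $1-O(\|\vartheta_0-\vartheta^\circ\|^2)$.*

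Only the combined family must contain $V^\pi$. The simulator itself may be misspecified.

## 6 Discussion

The one-way flow of information in two-stage TD calibration is essential to its stability. If the correction is fed back, or parameter groups are calibrated in turn, stability can be lost at moderate discount factors. Freezing the continuation value and drawing the module at random restores it, with the same number of queries per transition.

The thresholds are worst-case statements. For a reversible chain, $A$ is symmetric and root stages converge at every discount factor. Multi-step residuals offer another remedy, since looking $m$ steps ahead replaces $\gamma$ by $\gamma^m$ in the sufficient conditions. We have not determined the threshold for damped frozen stages in cyclic order, or for orders reshuffled at every sweep. Global behavior for nonlinear simulators also remains open.

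## References

Asplund, E. (1970). A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18.

Berman, A. and Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Cai, X.-C. and Widlund, O. B. (1993). Multiplicative Schwarz algorithms for some nonsymmetric and indefinite problems. *SIAM J. Numer. Anal.* 30.

Combettes, P. L. and Pesquet, J.-C. (2019). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence. *Math. Program.* 174. arXiv:1704.08083.

Frommer, A. and Szyld, D. B. (2023). On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. *Numer. Algorithms* 92. arXiv:2209.03757.

Gordon, G. J. (1995). Stable function approximation in dynamic programming. *ICML*.

Griebel, M. and Oswald, P. (2012). Greedy and randomized versions of the multiplicative Schwarz method. *Linear Algebra Appl.* 437.

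Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63.

Leventhal, D. and Lewis, A. S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35.

Ortega, J. M. and Plemmons, R. J. (1979). Extensions of the Ostrowski–Reich theorem for SOR iterations. *Linear Algebra Appl.* 28.

Sun, R., Luo, Z.-Q. and Ye, Y. (2020). On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.* 45.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43.

Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026). Temporal-difference calibration of black-box simulators. arXiv:2610.35311.

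Zhang, C.-Y. and Benzi, M. (2009). P-regular splitting iterative methods for non-Hermitian positive definite linear systems. *Electron. Trans. Numer. Anal.* 36.

## Appendix

Inner products are conjugate-linear in the first argument. The proofs of stability use only $\|I-A\|\le\gamma$ and the fact that the modules span $\mathcal U$.

### A. Realizing examples by Markov chains

**Lemma A.** *Let $w_1,\dots,w_m$ lie on the circle $|w-1|=\gamma$, and regard $\mathbb C^m$ as a real inner-product space. Any nonzero real subspaces that span $\mathbb C^m$ are the modules of an instance with $A=\operatorname{diag}(w_1,\dots,w_m)$. Each eigenvalue $\lambda\ne1$ of $M_K\cdots M_1$, or of $\sum_jp_jM_j$, is a limit of corresponding eigenvalues for instances with finitely many states, positive transition probabilities and linearly independent modules.*

*Proof.* Write $w_k=1-\gamma\varsigma_k$ with $|\varsigma_k|=1$. Take the states $(k,\zeta)$ with $1\le k\le m$ and $|\zeta|=1$, the uniform law, zero rewards, $V_0=0$, and the transition $(k,\zeta)\to(k,\varsigma_k\zeta)$. The map sending $x\in\mathbb C^m$ to the function $\sqrt{2m}\operatorname{Re}(x_k\zeta)$ is a real isometry. Under it, $P^\pi$ acts as $\operatorname{diag}(\varsigma_k)$. This proves the first claim.

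For the second, enlarge $m$ and tilt each basis vector of each module slightly toward its own new coordinate. This makes the modules independent. Next restrict $\zeta$ to the $N$th roots of unity with $N\ge3$, round each $\varsigma_k$ to such a root, and restart from the uniform law with probability $1/N$. The isometry is preserved, and the action of $P^\pi$ converges to $\operatorname{diag}(\varsigma_k)$ as $N\to\infty$.

Formula (2) defines $M_j$ on the whole enlarged space, and these maps and their eigenvalues vary continuously under both perturbations. Each $I-M_j$ maps into the sum of the modules. Eigenvectors for eigenvalues other than 1 therefore lie in the complexification of that sum. ∎

When the modules are complex subspaces of $\mathbb C^m$, real and complex orthogonality to a module coincide. The stages may then be computed in complex arithmetic.

### B. Proof of Theorem 1

**Step 1: an identity for unstable modes.** Suppose $M_K\cdots M_1\Delta_0=\lambda\Delta_0$ for a complex $\Delta_0\ne0$, with $|\lambda|\ge1$. Put $\Delta_j=M_j\Delta_{j-1}$ and $v_j=\Delta_{j-1}-\Delta_j$. Then $v_j$ lies in the complexified module $j$, and the definitions of the stages give
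$$a(v_j,\eta\Delta_{j-1}-v_j)=0\ \ \text{(root)},\qquad\langle v_j,\eta A\Delta_{j-1}-v_j\rangle=0\ \ \text{(frozen)}.\tag{5}$$

Let $z_1,\dots,z_K$ be the $K$th roots of $\lambda$, with common modulus $R\ge1$. By Vandermonde interpolation there are vectors $x_k$ with $\Delta_j=\sum_kz_k^jx_k$ for $0\le j<K$. This also holds for $j=K$, since $\Delta_K=\lambda\Delta_0$. Thus $v_j=\sum_kz_k^{j-1}(1-z_k)x_k$.

Multiply (5) by $R^{-2(j-1)}$ and sum over $j=1,\dots,K$. The cross terms vanish, because $\sum_j(\bar z_kz_l/R^2)^{j-1}=0$ for $k\ne l$. We obtain
$$\sum_{k:\,z_k\ne1}|z_k-1|^2g(z_k)\,w_k=0,\qquad g(z)=1+\frac{\eta}{z-1},\tag{6}$$
where
$$w_k=a(x_k,x_k)\ \ \text{(root)},\qquad w_k=\|x_k\|^2-\frac{\gamma\eta}{z_k-1+\eta}\langle x_k,Px_k\rangle\ \ \text{(frozen)}.$$
Since $|z_k-1+\eta|\ge\eta$, in both cases $x_k\neq0$ implies $w_k\ne0$ and $|\arg w_k|\le\phi$. Also $\operatorname{Re}g(z)\ge1-\eta/2>0$ whenever $|z|\ge1$ and $z\ne1$.

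Some term of (6) is nonzero. Otherwise every $v_j$ vanishes, so $\Pi_jA\Delta_0=0$ for all $j$, which forces $\Delta_0=0$. Nonzero terms that sum to zero cannot lie in one open half-plane through the origin. Hence two distinct roots $z,z'\ne1$ satisfy
$$\arg g(z)-\arg g(z')\ge\pi-2\phi.\tag{7}$$

**Step 2: part (i).** We show that, whenever $z^K=z'^K$, $|z|\ge1$ and $z,z'\ne1$,
$$\arg g(z)-\arg g(z')\le\pi-h(\pi/K).\tag{8}$$
For $0<\tau<\pi$,
$$g(e^{2\mathrm i\tau})=\frac{\eta\cos\tau+\mathrm i(2-\eta)\sin\tau}{2\mathrm i\sin\tau},\qquad\text{so}\qquad\arg g(e^{2\mathrm i\tau})=h(\tau)-\frac\pi2 .$$
We have $h(0)=0$, $h(\pi-\tau)=\pi-h(\tau)$ and
$$h'(\tau)=\frac{\eta(2-\eta)}{\eta^2\cos^2\tau+(2-\eta)^2\sin^2\tau}.$$
So $h$ is increasing. On $[0,\pi/2]$ it is concave, and hence subadditive.

On the unit circle it suffices to consider $z=e^{2\mathrm i\tau}$ and $z'=e^{2\mathrm i\tau'}$ with $\tau>\tau'$. Since $\tau-\tau'$ is a multiple of $\pi/K$ smaller than $\pi$, we have $(\pi-\tau)+\tau'\ge\pi/K$. Therefore
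$$h(\tau)-h(\tau')=\pi-h(\pi-\tau)-h(\tau')\le\pi-h(\pi/K).$$

For a fixed $K$th root of unity $\varsigma$, the function $\arg g(z)-\arg g(\varsigma z)$ is bounded and harmonic in $1/z$ on the open unit disc. It is the Poisson integral of its boundary values, so (8) extends to $|z|>1$.

If $\gamma<\gamma_K(\eta)$, then $2\phi<h(\pi/K)$, and (8) contradicts (7). The sweep therefore has spectral radius less than one.

**Step 3: part (ii) for root stages.** Suppose $2\phi>h(\pi/K)$. Take $z'=Re^{2\mathrm i\tau}$ and $z=z'e^{-2\pi\mathrm i/K}$. As $R\downarrow1$ and then $\tau\downarrow0$, the left side of (8) tends to its right side. We may thus fix $R>1$ and $\tau$ such that the left side equals $\pi-2\psi$ with $0<\psi<\phi$.

Choose $w$ with $|w-1|=\gamma$ and $\arg w=\psi$, and let $A=\operatorname{diag}(w,\bar w)$. The numbers $g(z)w$ and $g(z')\bar w$ point in opposite directions. Hence there are $\xi,\xi'>0$ with
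$$\xi^2|z-1|^2g(z)w+\xi'^2|z'-1|^2g(z')\bar w=0 .$$
Put $\Delta_j=(\xi z^j,\xi'z'^j)$ and $\mathcal U_j=\mathbb C(\Delta_{j-1}-\Delta_j)$. These modules span $\mathbb C^2$ because $z\ne z'$. The last display gives the root equation in (5) for each $j$, and on a complex line that equation determines the stage. So $\Delta_j=M_j\Delta_{j-1}$ and $\Delta_K=z^K\Delta_0$. Lemma A realizes this divergent example.

**Step 4: part (ii) for undamped frozen stages.** Take $z=Re^{\mathrm i\pi/K}$. At $R=1$,
$$|\operatorname{Re}\{(1-\bar z)z\}|/|1-z|=\sin\{\pi/(2K)\}<\gamma .$$
For some $R>1$ there is therefore a $\varsigma$ with $|\varsigma|=1$ and $\operatorname{Re}\{(1-\bar z)(z-\gamma\varsigma)\}=0$.

In the real plane $\mathbb C$, let $A=1-\gamma\varsigma$, $\Delta_j=z^j$, $v_j=\Delta_{j-1}-\Delta_j$ and $\mathcal U_j=\mathbb Rv_j$. Then $A\Delta_{j-1}-v_j=z^{j-1}(z-\gamma\varsigma)$ is orthogonal to $\mathcal U_j$. So $\Delta_j=M_j\Delta_{j-1}$ and $\Delta_K=-R^K\Delta_0$.

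**Step 5: part (iii).** The claimed maximum is at least one, so for the upper bound we may assume $R>1$ in Step 1. Write the roots in (7) as $1/z=e^{\mathrm i(\beta+\alpha)}/R$ and $1/z'=e^{\mathrm i(\beta-\alpha)}/R$, with $\alpha=m\pi/K$ and $1\le m<K$. As $g(z)=1/(1-1/z)$, the ratio $g(z)/g(z')$ is a positive multiple of
$$q=R^2-2xe^{-\mathrm i\alpha}+e^{-2\mathrm i\alpha},\qquad x=R\cos\beta .$$
By (7), $\arg q\in[\pi-2\phi,\pi)$. Thus $\operatorname{Im}q=2\sin\alpha\,(x-\cos\alpha)>0$, so $\cos\alpha<x\le R$. Moreover,
$$F(x):=\operatorname{Im}(e^{2\mathrm i\phi}q)=R^2\sin2\phi-2x\sin(2\phi-\alpha)+\sin(2\phi-2\alpha)\le0 .$$
The function $F$ is affine, and $F(\cos\alpha)=(R^2-1)\sin2\phi>0$. It follows that
$$0\ge F(R)=\sin2\phi\,\Bigl\{R-\frac{\cos(\phi-\alpha)}{\cos\phi}\Bigr\}\Bigl\{R-\frac{\sin(\phi-\alpha)}{\sin\phi}\Bigr\}.$$
The first fraction exceeds the second by $\sin\alpha/(\sin\phi\cos\phi)>0$. Hence $R\le\cos(\phi-\alpha)/\cos\phi$.

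For equality, take the maximizing $\alpha$ and $R=\cos(\phi-\alpha)/\cos\phi$. In the real plane $\mathbb C$, let
$$A=e^{-\mathrm i\phi}\cos\phi,\qquad\mathcal U_j=\mathbb Re^{\mathrm ij\alpha},\qquad\Delta_j=\mathrm iR^je^{\mathrm i(j\alpha+\phi)} .$$
Then $|A-1|=\gamma$, $A\Delta_j\perp\mathcal U_j$ and $\Delta_{j-1}-\Delta_j\in\mathcal U_j$. These are therefore root stages, and $\Delta_K=(-1)^mR^K\Delta_0$. ∎

### C. Proofs of Lemma 1 and Theorem 2

The form $[M,N]_Y$ is the real Frobenius inner product of $Y^{1/2}MY^{1/2}$ and $Y^{1/2}NY^{1/2}$. It is nonnegative when $M$ and $N$ are Hermitian positive semidefinite. It vanishes when one is Hermitian and the other skew-Hermitian. Also,
$$|N|_Y^2\le\|N^*YN\|_F\|Y\|_F\le\|N\|^2\,|I|_Y^2 .\tag{9}$$
For matrices, we write $\operatorname{Re}N=(N+N^*)/2$ and $\operatorname{Im}N=(N-N^*)/(2\mathrm i)$.

*Proof of Lemma 1.* Let $\Phi(X)=\sum_jp_jM_jXM_j^\top$ and $X_0=\Delta_0\Delta_0^\top$, so that $\mathbb E[\Delta_t\Delta_t^\top]=\Phi^t(X_0)$. Define $\mathcal B(X,X')=\operatorname{tr}(AXA^\top X')$.

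For $X\succeq0$ put $Y=AXA^\top$. Since $M_j=(C-\eta D_j)A$, the hypothesis gives
$$\mathcal B(X,\Phi(X))=\sum_jp_j|C-\eta D_j|_Y^2\le\rho|C|_Y^2=\rho\,\mathcal B(X,X).\tag{10}$$
By (9) and the triangle inequality,
$$\mathcal B(X,X)=|I-\gamma P|_X^2\ge(1-\gamma)^2\|X\|_F^2 .\tag{11}$$

A linear map that preserves a proper cone in a finite-dimensional space has an eigenvector in that cone whose eigenvalue is its spectral radius (Berman and Plemmons, 1994, Chapter 1, Theorem 3.2). Apply this to $\Phi$ and the positive semidefinite cone. By (10) and (11), the spectral radius of $\Phi$ on symmetric matrices is at most $\rho$.

For $\beta>\rho$, the series $X=\sum_{t\ge0}\beta^{-t}\Phi^t(X_0)$ therefore converges, and $X=X_0+\Phi(X)/\beta$. By (10) and (11),
$$(1-\rho/\beta)(1-\gamma)^2\|X\|_F^2\le\mathcal B(X,X_0)\le(1+\gamma)^2\|X\|_F\|\Delta_0\|^2 .$$
Finally, $\mathbb E\|\Delta_t\|^2\le\beta^t\operatorname{tr}X\le\beta^t\sqrt n\,\|X\|_F$. For $t\ge1$, choosing $\beta=\rho(1+1/t)$ gives (3). The case $t=0$ is trivial. ∎

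From now on we omit the subscript $Y$.

**Lemma C.** *We have $\operatorname{Re}C\succeq I/(1+\gamma)$ and $|C-I|\le\gamma|C|$.*

*Proof.* Every real semi-inner product satisfies
$$\|(1-\gamma^2)y-x\|^2-\gamma^2\|x\|^2=(1-\gamma^2)\bigl(\|y-x\|^2-\gamma^2\|y\|^2\bigr).\tag{12}$$
Take $x\in\mathcal U$ and $y=Cx$. Then $y-x=\gamma Py$, so the right side is nonpositive. Hence $N=(1-\gamma^2)C-I$ has operator norm at most $\gamma$, which gives the first claim.

By (9), $|N|\le\gamma|I|$. Applying (12) to the form $[\cdot,\cdot]$, with $x=I$ and $y=C$, gives the second claim. ∎

*Proof of Theorem 2.* Since $0\preceq\Pi_j\preceq I$, we have $|\Pi_j|^2\le[I,\Pi_j]$. Hence
$$|C-\eta\Pi_j|^2\le|C|^2-\eta\,[2C-\eta I,\Pi_j].$$
Lemma C gives $\operatorname{Re}(2C-\eta I)\succeq0$, and by definition $\sum_jp_j\Pi_j\succeq\ell I$. Therefore
$$\sum_jp_j|C-\eta\Pi_j|^2\le|C|^2-\eta\ell\,[2C-\eta I,I]=(1-\ell)|C|^2+\ell\,|C-\eta I|^2 .$$
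By Lemma C again, $|C-\eta I|\le(1-\eta)|C|+\eta|C-I|\le(1-\eta+\eta\gamma)|C|$. Now apply Lemma 1. ∎

### D. Proofs of Theorem 3 and Corollary 1

Suppose all values $f^*Nf$ of a matrix $N$ lie in the closed sector of half-angle $\phi$ about the positive real axis. Then
$$N=e^{\mathrm i\phi}N_++e^{-\mathrm i\phi}N_-,\qquad N_\pm=\frac12\Bigl(\frac{\operatorname{Re}N}{\cos\phi}\pm\frac{\operatorname{Im}N}{\sin\phi}\Bigr)\succeq0 .\tag{13}$$
By (1), this applies to $A$. It also applies to $C$ and $D_j$, because $f^*Nf=\overline{a(Nf,Nf)}$ for both.

**Lemma D.** *If $\gamma<1/\sqrt2$ or $\dim\mathcal U_j=1$, the root stage satisfies $[C,D_j]\ge(1-\gamma^2)|D_j|^2$.*

*Proof.* We first prove a rotated form of the Cauchy–Schwarz inequality for sectorial forms. Let $|\psi|+\phi<\pi/2$, and put $c_\pm=\cos(\phi\pm\psi)>0$ and $a_\pm(f)=f^*A_\pm f$. Then
$$\operatorname{Re}\{e^{\mathrm i\psi}a(u,u)\}=c_+a_+(u)+c_-a_-(u),\qquad\operatorname{Re}\{e^{-\mathrm i\psi}a(f,f)\}=c_-a_+(f)+c_+a_-(f).$$
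By (13), $|a(u,f)|\le\sqrt{a_+(u)a_+(f)}+\sqrt{a_-(u)a_-(f)}$. The Cauchy–Schwarz inequality in $\mathbb R^2$ and the identity $2c_+c_-=\cos2\phi+\cos2\psi$ now give
$$\operatorname{Re}\{e^{\mathrm i\psi}a(u,u)\}\;\operatorname{Re}\{e^{-\mathrm i\psi}a(f,f)\}\ge\frac{\cos2\phi+\cos2\psi}{2}\,|a(u,f)|^2 .\tag{14}$$

On the complexified module, the Hermitian part of $a$ is positive definite, so it can be diagonalized simultaneously with the skew-Hermitian part. After scaling, we obtain a basis $(u_k)$ with $a(u_k,u_l)=e^{\mathrm i\psi_k}\mathbf 1\{k=l\}$ and $|\psi_k|\le\phi$. For a one-dimensional real module, $\psi_1=0$. Under either hypothesis, $|\psi_k|+\phi<\pi/2$.

In this basis $D_j=\sum_ke^{-\mathrm i\psi_k}u_ku_k^*$. Put $f_l=CYu_l$ and $\Gamma_{kl}=u_k^*Yu_l=a(u_k,f_l)$. The matrix $\Gamma$ is Hermitian, and
$$|D_j|^2=\sum_{k,l}\cos(\psi_k-\psi_l)|\Gamma_{kl}|^2,\qquad[C,D_j]=\sum_l\operatorname{Re}\{e^{-\mathrm i\psi_l}a(f_l,f_l)\}.$$
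Each term in the second sum is nonnegative. Apply (14) with $\psi=\psi_l$, $f=f_l$ and $u=\sum_k\Gamma_{kl}u_k/\cos(\psi_k+\psi_l)$. For this choice,
$$a(u,f_l)=\operatorname{Re}\{e^{\mathrm i\psi_l}a(u,u)\}=\sum_k\frac{|\Gamma_{kl}|^2}{\cos(\psi_k+\psi_l)} .$$
Summing the resulting bounds over $l$, and then symmetrizing in $(k,l)$, yields
$$[C,D_j]\ge\sum_{k,l}\frac{\cos2\phi+\cos2\psi_l}{2\cos(\psi_k+\psi_l)}|\Gamma_{kl}|^2=\frac12\sum_{k,l}\Bigl\{\frac{\cos2\phi}{\cos(\psi_k+\psi_l)}+\cos(\psi_k-\psi_l)\Bigr\}|\Gamma_{kl}|^2 .$$
If $\phi<\pi/4$, the first term in braces is at least $\cos2\phi\,\cos(\psi_k-\psi_l)$. For a one-dimensional module the two are equal. The claim follows from $(1+\cos2\phi)/2=1-\gamma^2$. ∎

*Proof of Theorem 3(i).* In both cases $\eta<2(1-\gamma^2)$. Lemma D gives
$$|C-\eta D_j|^2\le|C|^2-\eta\Bigl(2-\frac{\eta}{1-\gamma^2}\Bigr)[C,D_j].\tag{15}$$

We next show that $[C,D_j]\ge c_\gamma[\operatorname{Re}C,\operatorname{Re}D_j]$. For a one-dimensional module, $D_j$ is symmetric and this is an equality with $c_\gamma=1$. For $\phi<\pi/4$, write $D=D_j$ and use (13):
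$$\begin{aligned}[C,D]&=[C_+,D_+]+[C_-,D_-]+\cos2\phi\,\bigl([C_+,D_-]+[C_-,D_+]\bigr)\\&\ge\cos2\phi\,[C_++C_-,D_++D_-]=\frac{\cos2\phi}{\cos^2\phi}\,[\operatorname{Re}C,\operatorname{Re}D].\end{aligned}$$

The first claim of Lemma C, applied on $\mathcal U_j$, gives $\operatorname{Re}D_j\succeq\Pi_j/(1+\gamma)$. The second gives $[C,I]=|C|^2-[C,C-I]\ge(1-\gamma)|C|^2$. Hence
$$\sum_jp_j[C,D_j]\ge\frac{c_\gamma\ell}{1+\gamma}\,[C,I]\ge c_\gamma\ell\,\frac{1-\gamma}{1+\gamma}\,|C|^2 .$$
Average (15) over $j$ and apply Lemma 1. ∎

*Proof of Theorem 3(ii).* Let $w=e^{\mathrm i\phi}\cos\phi$, $A=\operatorname{diag}(w,\bar w)$ and $q=e^{-2\mathrm i\phi}$. Choose real $b_j$ with $\sum_jp_jb_j=0$ and $\sum_jp_jb_j^2=1$. The modules $\mathcal U_j=\mathbb C(1,\epsilon b_j)$ span $\mathbb C^2$, and
$$D_jA=\frac1{1+\epsilon^2b_j^2q}\begin{pmatrix}1&\epsilon b_jq\\ \epsilon b_j&\epsilon^2b_j^2q\end{pmatrix}.$$
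The matrix $W=\sum_jp_jD_jA$ has trace 1 and off-diagonal entries $O(\epsilon^3)$, and its determinant is $\epsilon^2q+O(\epsilon^4)$. It therefore has an eigenvalue $\lambda=\epsilon^2q+O(\epsilon^4)$.

Since $\operatorname{Re}q=1-2\gamma^2<0$, we may fix $\epsilon$ with $\operatorname{Re}\lambda<0$. Then $|1-\eta\lambda|>1$ for every $\eta>0$. Starting from the corresponding eigenvector, $\mathbb E\Delta_t=(I-\eta W)^t\Delta_0$ grows geometrically, and so does $\mathbb E\|\Delta_t\|^2$. Lemma A realizes the example. ∎

*Proof of Theorem 3(iii).* In the real plane $\mathbb C$, take $A=e^{-\mathrm i\phi}\cos\phi$ and $\mathcal U_j=\mathbb Re^{\mathrm ij\pi/K}$. Then $K^{-1}\sum_j\Pi_j=I/2$ and $D_j=\Pi_j/\cos^2\phi$. Also $\langle\Delta,A\Delta\rangle=\|A\Delta\|^2=\cos^2\phi\,\|\Delta\|^2$ in the real inner product. Hence
$$\mathbb E\|\Delta_t\|^2=\Bigl\{1-\eta+\frac{\eta^2}{2(1-\gamma^2)}\Bigr\}^t\|\Delta_0\|^2,$$
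which does not tend to zero when $\eta\ge2(1-\gamma^2)$ and $\Delta_0\ne0$. ∎

*Proof of Corollary 1.* Write $B=H+S$ with $H$ symmetric and $S$ skew-symmetric. In the inner product $x^\top Hy/\cos^2\phi$, the form $x^\top By$ is represented by $A=\cos^2\phi\,(I+H^{-1}S)$. The operator $H^{-1}S$ is skew-adjoint with norm at most $\tan\phi$. Thus
$$\|I-A\|^2\le\sin^4\phi+\cos^2\phi\sin^2\phi=\sin^2\phi .$$
Root stages on the coordinate subspaces are exactly the Gauss–Seidel steps. Theorems 1(i) and 3(i) therefore apply with $\gamma=\sin\phi$.

For sharpness, take the matrix of $a$ in a basis adapted to the modules, in the examples with independent modules. For the third claim, use Theorem 3(iii) with $K=2$. ∎

### E. Proofs of Theorem 4 and Proposition 1

For $\rho_1\in(\rho,1)$, the bound (3) shows that
$$\|f\|_*^2=\sum_{t\ge0}\rho_1^{-t}\,\mathbb E\|M_{j_t}\cdots M_{j_1}f\|^2$$
defines a Euclidean norm on $\mathcal U$. Shifting the index gives
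$$\sum_jp_j\|M_jf\|_*^2\le\rho_1\|f\|_*^2.\tag{16}$$

*Proof of Theorem 4.* The constants $c_1,c_2,\dots$ below do not depend on $t$ or $k$. Condition on the past and on $j_t=j$. Let $x^*$ be the coefficient vector of the exact stage, so that $\|x^*\|\le c_1\|\Delta_{t-1}\|$.

On block $j$, the term multiplying $c/k$ in Algorithm 1 has conditional mean $-H_j(x-x^*)$, where
$$H_j=\mathbb E\bigl[\varphi_j(s)\{\varphi_j(s)-\iota\gamma\varphi_j(s')\}^\top\bigr],\qquad\operatorname{Re}H_j\succeq LI,\qquad L=(1-\gamma)\lambda_{\min}(\Sigma).$$
By Assumption 1 and the Cauchy–Schwarz inequality, its conditional second moment is at most $c_2(1+\|\Delta_{t-1}\|^2+\|x-x^*\|^2)$. The conditional mean-square error $m_k$ of $x$ after $k$ steps therefore satisfies
$$m_k\le\Bigl(1-\frac{2cL}k+\frac{c_3}{k^2}\Bigr)m_{k-1}+\frac{c_3(1+\|\Delta_{t-1}\|^2)}{k^2}.$$
For large $k$, the factor in parentheses is at most $1-2/k$. Induction gives $m_k\le c_4(1+\|\Delta_{t-1}\|^2)/k$ for all $k\ge1$.

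Choose $\rho_1>\rho$ and $\epsilon>0$ with $(1+\epsilon)\rho_1<1/b$, and put $y_t=\mathbb E\|\Delta_t\|_*^2$. Since $\Delta_t=M_{j_t}\Delta_{t-1}-\eta\varphi^\top(x-x^*)$, Young's inequality and (16) give
$$y_t\le(1+\epsilon)\rho_1y_{t-1}+c_5(1+y_{t-1})b^{-t}.$$
Hence $b^ty_t$ is bounded. As $T=O(b^t)$, the result follows. ∎

*Proof of Proposition 1.* The left side of (4) is the inner product of $\nabla_jV(\cdot;\vartheta+x)$ with
$$r^\pi+\gamma P^\pi V(\cdot;\vartheta+\iota x)-V(\cdot;\vartheta+x).$$
It is continuously differentiable in $(x,\vartheta)$, and the displayed factor vanishes at $(0,\vartheta^\circ)$. Its derivative there is thus the same as for the tangent affine family. In particular, the derivative in $x$ is the invertible matrix $-H_j$, computed with $\varphi=\nabla V(\cdot;\vartheta^\circ)$.

The implicit function theorem gives a continuously differentiable stage map $S_j$ that fixes $\vartheta^\circ$. Identifying parameter increments with tangent functions, its derivative at $\vartheta^\circ$ is $M_j$. Part (i) follows because the derivative of the sweep has spectral radius less than one.

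For part (ii), fix $\rho_2\in(\rho_1,1)$. By (16) and differentiability, there is an $\epsilon>0$ such that
$$\sum_jp_j\|S_j(\vartheta)-\vartheta^\circ\|_*^2\le\rho_2\|\vartheta-\vartheta^\circ\|_*^2\qquad\text{whenever }\|\vartheta-\vartheta^\circ\|_*<\epsilon .$$
The process $\rho_2^{-t}\|\vartheta_t-\vartheta^\circ\|_*^2$, stopped when $\vartheta_t$ leaves this ball, is a nonnegative supermartingale. By the maximal inequality, it stays below $\epsilon^2$ with probability at least $1-\|\vartheta_0-\vartheta^\circ\|_*^2/\epsilon^2$. On that event the iterates never leave the ball, and $\|\vartheta_t-\vartheta^\circ\|_*^2\le\epsilon^2\rho_2^t$ for all $t$. ∎
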